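\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{The Number of Gaussian Prior Draws Needed to Span a Posterior Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we determine, up to universal constants, the least expected number of independent draws from a Gaussian prior of which some unit-norm linear combination is an exact sample from a given target. The answer is an explicit \emph{codimension} $D$, computed from the densities of the target after Crank--Nicolson smoothing. It is valid for every probability measure, in finite or infinite dimension, including multimodal and singular ones. When the target differs from the prior in a known way on an unknown subspace, a total variation relaxation of $D$ bounds from both sides the number of adjoint-free linear queries needed for sampling in high dimension. Bayes' rule applied to the unit-norm combinations of $N$ prior draws has total variation error at most $42D/\sqrt N$. If the gradients of a forward map on $\bbR^d$ lie in the ranges of a $C^1$ field $Q$ of rank-$q$ projectors, then the average of $D$ over the data is $O(q+\bbE|\nabla Q|^2)$, uniformly in $d$ and in the noise model. Data-averaged bounds that are uniform in the noise are also proved for a scalar conditioned diffusion and, without a rate, for Darcy flow. The results count directions in parameter space; they do not bound the cost of solving the reduced problem.
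\end{abstract}

\section{Introduction}

Bayesian inverse problems with Gaussian priors are posed on function spaces \cite{stuart}. They are tractable when the data constrain far fewer degrees of freedom than the discretization contains. The usual way to exploit this is to find a likelihood-informed subspace (LIS), off which the posterior is close to the prior \cite{lis,dili}. The error of this reduction can be certified from gradients of the likelihood \cite{zahm,li}.

Beskos, Jasra, Law, Marzouk and Zhou \cite{bjlmz} dispensed with gradients. Within a multilevel sequential Monte Carlo (SMC) sampler, they estimate the subspace from the covariance of the particles; see \cite{polette} for a recent development. Three difficulties remain. Their construction uses more particles than the dimension $d$ at which it is carried out. Multimodal targets are set aside. Finally, every fixed subspace may become inadequate as the noise decreases, because the posterior then concentrates on a curved level set of the forward map.

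This paper asks how many samples are needed to build a gradient-free subspace that only has to \emph{contain a posterior draw}. The natural candidates are spans of prior draws. Started from the prior, the preconditioned Crank--Nicolson (pCN) algorithm \cite{cotter}, elliptical slice sampling \cite{ess}, and SMC with these mutations only ever produce unit-norm combinations of the prior draws they use. Ensemble Kalman inversion has a similar subspace property \cite{eki}. If one may only reweight the draws, the number required is typically exponential in the Kullback--Leibler divergence from the prior \cite{cd}. For linear combinations we find the number required for each individual target. It can be small even when that divergence is infinite.

We prove the following.
\begin{enumerate}
\item For every target $\eta$, the least expected number of prior draws with a unit-norm combination of law $\eta$ equals, up to universal constants, the codimension $D(\eta)$ in \eqref{eq:D} (Theorem \ref{thm:main}).
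\item If a known $\eta$ is embedded along an unknown subspace of a space of arbitrarily high dimension, a total variation relaxation of $D(\eta)$ gives upper and lower bounds on the number of adaptive linear queries needed to sample it (Theorem \ref{thm:query}).
\item Restricting the likelihood to the combinations of $O(D^2/\varepsilon^2)$ prior draws has error $\varepsilon$. With a stronger form $\kappa$ of the codimension, the associated mutation kernel mixes from a warm start in logarithmically many steps (Theorem \ref{thm:reduce}).
\item If the \emph{local} LIS has dimension $q$ and is a $C^1$ function of the parameter, then the data average of $D$ is controlled by $q$ and the mean squared rate at which that subspace turns, for every noise model (Theorem \ref{thm:curved}).
\end{enumerate}
The construction behind the first two results uses full knowledge of $\eta$ and has large constants. The reduction in the third needs only likelihood values, but it leaves a finite-dimensional problem which may be hard.

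The closest earlier results concern random sections and projection pursuit. Klartag and Regev \cite{kr} used hypercontractivity to show that a random subspace of half the dimension samples accurately any subset of $S^{n-1}$ of measure at least about $e^{-cn^{1/3}}$. Restriction to unit-norm combinations of Gaussian vectors appears as a dimension reduction for polynomials in \cite{gkr}. Montanari and Zhou \cite{mz}, following \cite{bkn}, ask which limiting empirical distributions the coordinates of such a combination can have. They give necessary conditions through relative entropy and information dimension, and sufficient ones, for finite $\chi^2$ divergence, by the second moment method. Theorem \ref{thm:main} concerns the exact law of the whole vector, and its two sides match without any assumption. Gibbs sampling on random great subspheres was studied by Mangoubi and Edelman \cite{me}. As for technique, Lemma \ref{lem:second} is a Gaussian form of the energy method for slicing theorems \cite{mattila}. The iteration of a planted second moment bound in Lemma \ref{lem:rec} is in the spirit of \cite{mnsz}, and Lemma \ref{lem:info} uses Malliavin's integration by parts \cite{nualart}.

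Section \ref{sec:setup} contains the definitions and the algorithm, and Section \ref{sec:theory} the general theorems. Section \ref{sec:lis} relates the codimension to likelihood-informed subspaces. Section \ref{sec:examples} treats the two models of \cite{bjlmz}. The lemmas on which the theorems rest are proved in the appendix.

\section{Model and Approach}\label{sec:setup}

\subsection{Model}

We work in whitened coordinates. Thus $E=\bbR^d$ with $1\le d\le\infty$, and the prior $\mu$ is the product of standard normal laws. The target $\eta$ is any Borel probability measure on $E$. Typically $\eta(du)\propto\cL(u)\mu(du)$ for a likelihood $\cL$, but noise-free posteriors are allowed.

We write $\lg=\log_2$, $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The divergence $\KL$ uses natural logarithms. The constants implied by $\lesssim$ are universal.

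A \emph{representation} of $\eta$ consists of independent $w_1,w_2,\dots\sim\mu$, a random integer $n\ge1$ and a random $a\in\bbR^n$, on one probability space, such that
\[
\sum_{i=1}^n a_iw_i\sim\eta,\qquad |a|=1 .
\]
Both $n$ and $a$ may depend on the $w_i$ and on further randomness. The \emph{spanning number} $S(\eta)$ is the infimum of $\bbE n$ over all representations, and is infinite if there are none. When $d=\infty$ and $\eta\ll\mu$, the constraint $|a|=1$ is automatic, by the law of large numbers for the squared coordinates.

\subsection{Codimension}

Let $P_r(u,\cdot)$ be the law of the pCN proposal $ru+\sqrt{1-r^2}\,\xi$, $\xi\sim\mu$. Put $\rho_\ell=1-4^{-\ell}$. For independent $u\sim\eta$ and $\xi_1,\xi_2,\dots\sim\mu$, let
\[
u^{(\ell)}=\sqrt{\rho_\ell}\,u+2^{-\ell}\xi_\ell ,
\]
and let $f_\ell$ be the density with respect to $\mu$ of its law $\eta P_{\sqrt{\rho_\ell}}$. The \emph{codimension} and the \emph{uniform codimension} of $\eta$ are
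\begin{equation}\label{eq:D}
D(\eta)=1+\bbE\sup_{\ell\ge1}\frac{\lg^+ f_\ell(u^{(\ell)})}{\ell},
\qquad
\kappa(\eta)=\sup_{\ell\ge1}\frac{\lg\mu(f_\ell^2)}{\ell}.
\end{equation}
Both are infinite if some $f_\ell$ does not exist. They measure information per level of resolution. For example, if $\eta$ is the prior conditioned on $u_1=\dots=u_q=0$, then $f_\ell(u^{(\ell)})$ grows like $2^{q\ell}$. Both quantities are then of order $q$, whereas $\KL(\eta|\mu)=\infty$.

Lemma \ref{lem:dec} shows that $D\le5+\kappa$. Directly from the definition, for a probability measure $\nu$,
\begin{equation}\label{eq:dom}
\nu\le M\eta\ \Rightarrow\ \kappa(\nu)\le\kappa(\eta)+2\lg M,
\qquad
\nu\le M\mu\ \Rightarrow\ \kappa(\nu)\le\lg M .
\end{equation}

\subsection{Algorithm}

Regard $W=(w_1,\dots,w_N)\in E^N$ as a matrix with $N$ columns, and let $da$ be the uniform probability on the sphere $S^{N-1}$. Given a law $\nu$, take independent $u\sim\nu$, $a\sim da$ and $\Xi\sim\mu^N$, and set
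\begin{equation}\label{eq:plant}
W=ua^\top+\Xi(I-aa^\top).
\end{equation}
Then $Wa=u$. We call the law $\nu^{[N]}$ of $W$ the \emph{ensemble law} of $\nu$; it is linear in $\nu$. If $\nu=f\mu$, then $(W,a)$ has law $f(Wa)\mu^N(dW)\,da$, so $\nu^{[N]}$ has density
\[
F(W)=\int f(Wa)\,da .
\]

Now take $\nu=\eta$. The \emph{restricted posterior} $R_N(W,\cdot)$ is the law of $Wa$ when $a$ is drawn from a fixed version of its conditional law given $W$. Thus $\eta^{[N]}R_N=\eta$. When there is a likelihood, this amounts to drawing $a$ with density proportional to $\cL(Wa)$ on $S^{N-1}$, whenever that can be normalized. We use $R_N$ in two ways.
\begin{itemize}
\item \emph{Reduction.} Draw $W\sim\mu^N$ and sample from $R_N(W,\cdot)$.
\item \emph{Mutation.} From the current state $u$, form $W$ by \eqref{eq:plant} and sample from $R_N(W,\cdot)$. This kernel $K_N$ is a two-block Gibbs sampler, so it is $\eta$-reversible, and $\nu K_N=\nu^{[N]}R_N$.
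\end{itemize}
Neither gradients nor covariance estimates enter these definitions.

\section{Theoretical Results}\label{sec:theory}

\begin{theorem}\label{thm:main}
For every $d\le\infty$ and every probability measure $\eta$ on $E$,
\[
\tfrac18\,D(\eta)\le S(\eta)\le 2^{28}\,D(\eta).
\]
\end{theorem}

\begin{proof}
Take a representation with $\bbE n<\infty$. Let $p_j=\bbP(n=j)$, and let $\eta_j$ be the law of $\sum a_iw_i$ given $n=j$. Lemma \ref{lem:chaos} gives $\kappa(\eta_j)\le2j+\lg(1/p_j)$. By Lemma \ref{lem:dec}(i) and \eqref{eq:ent},
\[
D(\eta)\le5+3\,\bbE n\le8\,\bbE n .
\]
Conversely, if $D(\eta)<\infty$, Lemma \ref{lem:dec}(ii) writes $\eta=\sum p_j\eta_j$ with $\sum p_j(1+\kappa(\eta_j))\le6D(\eta)$. Choose $j$ with probability $p_j$, and represent $\eta_j$ by Lemma \ref{lem:rec}. This uses on average at most $2^{25}\cdot6D(\eta)$ draws.
\end{proof}

The lower bound is not confined to algorithms that use prior draws. Fix a law $\eta$ on $\bbR^m$, $m<\infty$. For a matrix $U\in\bbR^{d\times m}$ with orthonormal columns, let $\eta_U$ be the law of
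\begin{equation}\label{eq:embed}
Uz+(I-UU^\top)\xi,\qquad z\sim\eta,\quad\xi\sim N(0,I_d)\ \text{independent}.
\end{equation}
This is the form of the posterior when the likelihood depends on $u$ through $U^\top u$. Consider randomized algorithms that know $\eta$, access $U$ only by adaptive queries $x\mapsto U^\top x$, and have unlimited computation. A query can simulate a likelihood evaluation, so lower bounds apply to all gradient-free samplers. Let $n_\varepsilon(\eta)$ be the least $n$ such that, for every finite $d\ge m$, some algorithm with at most $n$ queries samples every $\eta_U$ to total variation error $\varepsilon$. Put
\[
D_\varepsilon(\eta)=\inf\{D(\eta'):\TV(\eta,\eta')\le\varepsilon\}.
\]

\begin{theorem}\label{thm:query}
For every law $\eta$ on $\bbR^m$ and $0<\varepsilon<1/2$,
\[
n_\varepsilon(\eta)\ge\tfrac18D_\varepsilon(\eta)-1,
\qquad
n_{2\varepsilon}(\eta)\lesssim D_\varepsilon(\eta)/\varepsilon .
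\]
\end{theorem}

\begin{proof}
Suppose that $n$ queries suffice for error $\varepsilon$. Let $d$ be large and $U$ be Haar distributed. By Gram--Schmidt we may assume that the queries $x_1,\dots,x_n$ are orthonormal. Add a further orthonormal query $x_{n+1}$ so that the output is $\hat u=|\hat u|\sum a_ix_i$, with $a\in S^n$. Given the first $i$ queries and answers, the law of $U$ is invariant under the rotations fixing $x_1,\dots,x_i$. Hence $W_d=\sqrt d\,(U^\top x_1,\dots,U^\top x_{n+1})$ has the same law as for fixed orthonormal queries. As $d\to\infty$, it converges weakly to a standard Gaussian matrix.

Given $U$, couple $\hat u$ with $u\sim\eta_U$ so that $\bbP(\hat u\ne u)\le\varepsilon$. Then $z=U^\top u\sim\eta$, and $s_d=|u|/\sqrt d\to1$ in probability. With probability at least $1-\varepsilon$ we have $z=s_dW_da$. This is a closed condition, and $(z,s_d,W_d,a)$ is tight. A subsequential limit therefore gives $z\sim\eta$, a standard Gaussian $W$ and a unit vector $a$ with $\bbP(z=Wa)\ge1-\varepsilon$. The law of $Wa$ has spanning number at most $n+1$, so $D_\varepsilon(\eta)\le8(n+1)$.

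For the upper bound, choose $\eta'$ within $\varepsilon$ of $\eta$ and a representation of it with $\bbE n\lesssim D_\varepsilon(\eta)$. Let $N=\lceil\bbE n/\varepsilon\rceil$. Pad $a$ with zeros if $n\le N$, and replace it by a fixed unit vector of $\bbR^N$ otherwise. This changes the law represented by at most $\varepsilon$. Now query $N$ independent standard Gaussian vectors, the columns of $X$. The answers $U^\top X$ are independent standard Gaussian vectors in $\bbR^m$. Draw $a$ from its conditional law given that $(w_1,\dots,w_N)=U^\top X$, and output $Xa$. Since $(I-UU^\top)X$ is independent of $(U^\top X,a)$, the output has the form \eqref{eq:embed}, with the law of $z$ within $2\varepsilon$ of $\eta$.
\end{proof}

\begin{theorem}\label{thm:reduce}
Let $d\le\infty$ and let $\eta$ be any probability measure on $E$.
\begin{enumerate}
\item[(i)] For every $N$,
\[
\TV(\mu^NR_N,\eta)\le\TV(\mu^N,\eta^{[N]})\le\frac{\min\{42D(\eta),\,7(1+\kappa(\eta))\}}{\sqrt N}.
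\]
\item[(ii)] Let $\nu\le M\eta$ be a probability measure and $0<\varepsilon<1$. If
\[
N\ge784\,\big(1+\kappa(\eta)+2\lg(M/\varepsilon)\big)^2,
\]
then $\TV(\nu K_N^t,\eta)\le\varepsilon$ for all $t\ge\lg(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first inequality holds because $\eta=\eta^{[N]}R_N$. The bound in terms of $\kappa$ is Lemma \ref{lem:second}. Apply it to each component in Lemma \ref{lem:dec}(ii) and use convexity to obtain the bound in terms of $D$.

(ii) Suppose that $\delta=\TV(\nu,\eta)>\varepsilon$. Write $\nu-\eta=\delta(\nu_+-\nu_-)$ with probability measures $\nu_\pm\le(M/\varepsilon)\eta$. By \eqref{eq:dom} and Lemma \ref{lem:second}, each $\nu_\pm^{[N]}$ is within $1/4$ of $\mu^N$. Hence
\[
\TV(\nu K_N,\eta)\le\delta\,\TV(\nu_+^{[N]},\nu_-^{[N]})\le\delta/2 .
\]
The bound $\nu\le M\eta$ is preserved by $K_N$, and the distance to $\eta$ never increases. So the argument can be iterated.
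\end{proof}

\begin{remark}
When $\eta\ll\mu$, $2\,\TV(\mu^N,\eta^{[N]})$ is the mean relative error of the unbiased estimate $\int\cL(Wa)\,da$ of the normalizing constant. For this quantity the order $N\approx D^2$ cannot be lowered in general. Take $\eta=N(\theta e_1,I)$, for which $D$ is of order $1+\theta^2$ by Proposition \ref{prop:compare}. The squared norm of the first row of $W$ is $\chi^2_N$ under $\mu^N$, and has noncentrality $\theta^2$ under $\eta^{[N]}$. Chebyshev's inequality separates the two laws when $\theta\to\infty$ and $N=o(\theta^4)$.
\end{remark}

\section{Codimension and Likelihood-Informed Subspaces}\label{sec:lis}

In this section $d$ is finite, and no constant depends on it. Section \ref{ssec:fixed} compares $D$ with the covariance, with the rank of a fixed subspace and with the information gain. Section \ref{ssec:curved} allows the subspace to turn.

\subsection{Fixed Subspaces}\label{ssec:fixed}

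\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(i)] If $\eta$ has mean $\bar u$ and covariance $C\preceq I$, then $D(\eta)\ge1+\frac18(|\bar u|^2+|I-C|^2)$. If $\eta$ is also Gaussian, then $D(\eta)\le5+2|\bar u|^2+|I-C|^2$.
\item[(ii)] A law of the form \eqref{eq:embed} has $D\le7+m+2\,\bbE|z|^2$.
\item[(iii)] Every $\eta$ satisfies $D(\eta)\le9+3\,\KL(\eta|\mu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Use an eigenbasis of $C$, with eigenvalues $1-\delta_i$. We have $D-1\ge\KL(f_1\mu|\mu)$. This is at least the divergence of the Gaussian law with the same mean and covariance as $f_1\mu$, hence at least $\frac38|\bar u|^2+\frac9{64}\sum\delta_i^2$. For Gaussian $\eta$, direct integration gives
\[
\mu(f_\ell^2)=\prod_i(1-\rho_\ell^2\delta_i^2)^{-1/2}\exp\Big(\frac{\rho_\ell\bar u_i^2}{1+\rho_\ell\delta_i}\Big).
\]
Since $1-\rho^2\delta^2\ge(1-\rho)^{\delta^2}$, we get $\kappa\le\sum\delta_i^2+2|\bar u|^2$. Now use $D\le5+\kappa$.

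(ii) For deterministic $z$, the last bound reads $\kappa\le m+2|z|^2$. As $\mu(f_\ell^2)$ is convex in the target, the law conditioned on $\lceil|z|^2\rceil=j$ has $\kappa\le m+2j$. Apply Lemma \ref{lem:dec}(i).

(iii) Let $\eta=f\mu$. Condition on the sets $A_1=\{f\le2\}$ and $A_j=\{2^{j-1}<f\le2^j\}$, $j\ge2$, of masses $p_j$. By \eqref{eq:dom}, the $j$th piece has $\kappa\le j+\lg(1/p_j)$. Lemma \ref{lem:dec}(i) and \eqref{eq:ent} give $D\le5+2\sum jp_j\le7+2\eta(\lg^+f)$. Finally, $\eta(\ln^+f)\le\KL(\eta|\mu)+1/e$.
\end{proof}

Part (ii) makes no assumption on the shape of the law of $z$. In particular it covers the bimodal example in \cite[Remark 4.1]{bjlmz}, where the covariance can miss an informed direction.

\subsection{Subspaces That Turn}\label{ssec:curved}

Let $u\sim\mu$ and let $\cG$ be a forward map. A \emph{noise model} is any Markov kernel producing data $y$, in a standard Borel space, from $\cG(u)$. The choice $y=\cG(u)$ is allowed. Write $\eta^y$ for the posterior, $R_N^y$ for its restriction, and $\bbE_y$ for the average over data generated in this way. We make the following assumption.

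\begin{itemize}
\item[({\bf A1})] $\cG\in C^1(\bbR^d;\bbR^p)$, and there is a $C^1$ field $Q(u)$ of orthogonal projectors of rank $q\ge1$ such that $\nabla\cG_i(u)\in\ran Q(u)$ for all $i$ and $u$, and
\[
\cE:=\int\sum_{k=1}^d|\partial_kQ|^2\,d\mu<\infty .
\]
\end{itemize}
If $\cG$ is $C^2$ with constant rank $q$, the natural $Q(u)$ is the projector onto the span of the gradients $\nabla\cG_i(u)$, that is, the local LIS. The sizes of the nonzero singular values of the Jacobian play no role.

\begin{theorem}\label{thm:curved}
Assume (A1). For every noise model and every $N$,
\[
\bbE_yD(\eta^y)\lesssim q+\cE,
\qquad
\bbE_y\TV(\mu^NR_N^y,\eta^y)\lesssim\frac{q+\cE}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Let $N_0=2q+9$, $(W,a)\sim\mu^{N_0}\otimes da$ and $u=Wa$. The law of $W$ given $y$ is $(\eta^y)^{[N_0]}$. Theorem \ref{thm:main} and Lemma \ref{lem:rec} give
\[
D(\eta^y)\le8S(\eta^y)\lesssim N_0+\KL\big((\eta^y)^{[N_0]}\,\big|\,\mu^{N_0}\big).
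\]
The average of the last term is the mutual information $I(y;W)$. It is at most $I(\cG(u);W)$, which is $\lesssim q+\cE$ by Lemma \ref{lem:info}. The second claim follows from Theorem \ref{thm:reduce}(i).
\end{proof}

\begin{remark}
Fixed subspaces admit no such bound. Let $d\ge8$ and
\[
\cG(u)=u_1+d^{-1/2}\sum_{i\ge2}u_i^2,\qquad y=\cG(u)+N(0,\sigma^2).
\]
Since $|\nabla\cG|\ge1$ and $|\nabla^2\cG|^2\le4$, (A1) holds with $q=1$ and $\cE\le8$. So $O(\varepsilon^{-2})$ prior draws give average error $\varepsilon$, for all $d$ and $\sigma$.

Now take any law of the form \eqref{eq:embed} with $m\le d/2$, possibly depending on $y$. The subspace orthogonal to $e_1$ and to the columns of $U$ has dimension $d'\ge d/4$. Under this law $\cG$ is $d^{-1/2}\chi^2_{d'}$ plus an independent variable, so $\{|\cG-y|\le s\}$ has mass $O(s)$. Its average posterior mass is at least $1-\sigma^2/s^2$. Taking $s=\sigma^{2/3}$, the average total variation error is at least $1-O(\sigma^{2/3})$.
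\end{remark}

\section{Examples}\label{sec:examples}

We return to $d\le\infty$. Section \ref{ssec:trans} gives a criterion that bounds $\kappa$ for individual data. Sections \ref{ssec:diff} and \ref{ssec:pde} apply it to the two models of \cite{bjlmz}, without truncating the prior.

\subsection{A Transversality Criterion}\label{ssec:trans}

Write $u=(z,v)$, where $z$ consists of $q$ of the coordinates. Let $A\subset E$ and $\cG:E\to\bbR^q$ be Borel, with $\mu(A)>0$. Under the measure $\mathbf 1_A\mu$, let $\varpi$ be the Lebesgue density of $y=\cG(u)+N(0,\sigma^2I)$, and let $\eta^y$ be the conditional law of $u$.

\begin{lemma}\label{lem:trans}
Suppose that, for each $v$, the map $z\mapsto\cG(z,v)$ is $C^1$ near the section $A_v$, is injective on $A_v$, and has $|\det\partial_z\cG|\ge\lambda>0$ there. Then, for every $\sigma\ge0$ and almost every $y$ with $\varpi(y)>0$,
\[
\kappa(\eta^y)\le q+2\lg\frac1{\lambda(2\pi)^{q/2}\varpi(y)} .
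\]
\end{lemma}

\begin{proof}
First let $\sigma>0$, and let $f$ be the density of $\eta^y$ with respect to $\mu$. A change of variables gives $\int f(z,v)\,dz\le1/(\lambda\varpi(y))$. Let $u,u'\sim\mu$ have coordinatewise correlation $\rho$. Given $(v,v')$, the pair $(z,z')$ has density at most $(2\pi)^{-q}(1-\rho^2)^{-q/2}$. Hence
\[
\bbE f(u)f(u')\le(1-\rho^2)^{-q/2}\big(\lambda(2\pi)^{q/2}\varpi(y)\big)^{-2}.
\]
For $\rho=0$ this shows that the logarithm in the statement is nonnegative. For $\rho=\rho_\ell$ the left side is $\mu(f_\ell^2)$ and the first factor on the right is at most $2^{q\ell}$. This proves the claim.

For $\sigma=0$, the same change of variables shows that $\varpi$ exists. Apply the Lebesgue differentiation theorem to a countable convergence-determining class of test functions. For almost every $y$ with $\varpi(y)>0$, the noisy data densities and posteriors then converge to the noise-free ones as $\sigma\downarrow0$, the posteriors weakly. The bound passes to the limit by \eqref{eq:dual}.
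\end{proof}

\subsection{Conditioned Diffusion}\label{ssec:diff}

Consider the scalar equation $dp=b(p)\,dt+d\beta$ with $p(0)=p_0$. The unknown is the Brownian path $\beta$ on $[0,q]$, and the data are $y_i=p(i)+N(0,\sigma^2)$, $i=1,\dots,q$, with independent errors.

\begin{proposition}
Let $b\in C^1$ with $|b'|\le\Lambda$, and let $0\le\sigma\le1$. Then
\[
\bbE_y\kappa(\eta^y)\le(7+9\Lambda)\,q .
\]
The same bound holds for every Euler scheme whose step $h$ satisfies $1/h\in\mathbb N$ and $h\Lambda\le1/2$.
\end{proposition}

\begin{proof}
Let $z_i=\beta(i)-\beta(i-1)$, and let $v$ parametrize the Brownian bridges between integer times. The map $z\mapsto(p(1),\dots,p(q))$ is triangular, and
\[
\frac{\partial p(i)}{\partial z_i}=\int_{i-1}^i\exp\Big(\int_t^ib'(p(s))\,ds\Big)dt\ge e^{-\Lambda}.
\]
For the Euler scheme the corresponding bound is $(1-h\Lambda)^{1/h}\ge e^{-2\Lambda}$. So Lemma \ref{lem:trans} applies with $\mu(A)=1$ and $\lambda=e^{-2\Lambda q}$.

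Let $\Phi$ be the time-one map of the equation, or of the scheme, without forcing. It is $e^\Lambda$-Lipschitz. By the Gronwall and Doob inequalities, $p(i)-\Phi(p(i-1))$ has $L^2$ norm at most $2e^\Lambda$. With $y_0=p_0$, it follows that $y_i-\Phi(y_{i-1})$ has $L^2$ norm at most $4e^\Lambda$. The chain rule and the Gaussian bound on differential entropy give
\[
\bbE_y\ln\frac1{\varpi(y)}\le q\big(\tfrac12\ln(2\pi e)+\ln4+\Lambda\big).
\]
Thus $\bbE_y\kappa\le q+\frac{2q}{\ln2}(3\Lambda+\frac12+\ln4)\le(7+9\Lambda)q$.
\end{proof}

By Theorem \ref{thm:reduce}, $O((1+\Lambda)^2q^2\varepsilon^{-2})$ Brownian paths give average error $\varepsilon$, uniformly in the mesh and in $\sigma\in[0,1]$.

\subsection{Elliptic PDE Inverse Problem}\label{ssec:pde}

Let $X$ be a separable Banach space. Suppose that the unknown is $\sum u_i\phi_i$, where the series converges in $X$ for $\mu$-almost every $u$.

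\begin{theorem}\label{thm:analytic}
If $\cG:X\to\bbR^p$ is real analytic, then
\[
\lim_{N\to\infty}\ \sup_{\text{noise models}}\ \bbE_y\TV(\mu^NR_N^y,\eta^y)=0 .
\]
\end{theorem}

\begin{proof}
We may assume that the $\phi_i$ span a dense subspace of $X$. Write $\partial_i$ for the derivative along $\phi_i$. An analytic function $\psi\not\equiv0$ vanishes only on a null set. Indeed, at each zero some derivative $\partial^\alpha\psi$ is nonzero. So the zero set is covered by the countably many sets $\{\partial^\alpha\psi=0,\ \partial_i\partial^\alpha\psi\ne0\}$. Each meets every line parallel to $\phi_i$ in a countable set, and is null by Fubini's theorem.

Let $q$ be the maximal rank of the derivative of $\cG$; the case $q=0$ is trivial. By the previous paragraph, almost every point has a nonzero $q\times q$ minor of $(\partial_j\cG_i)$, say with rows $I$ and columns $J$. On a small ball about such a point, $\cG$ is a function of $\cG_I$, by the constant rank theorem. If the ball is small enough, $\cG_I$ also satisfies the hypothesis of Lemma \ref{lem:trans} on it, with $z=u_J$. By separability, a set of full measure is partitioned into countably many Borel sets $A_k$, each inside such a ball, with rows $I_k$.

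Put $y_*=(k,\cG_{I_k})$ on $A_k$. By Lemma \ref{lem:trans} with $\sigma=0$, $\kappa(\eta^{y_*})<\infty$ almost surely. Since $y_*$ determines $\cG$, we have $\eta^y=\bbE[\eta^{y_*}\,|\,y]$ for every noise model. Convexity and Theorem \ref{thm:reduce}(i) give
\[
\bbE_y\TV(\mu^NR_N^y,\eta^y)\le\bbE\,\TV\big(\mu^N,(\eta^{y_*})^{[N]}\big)
\le\bbE\min\Big\{1,\frac{7(1+\kappa(\eta^{y_*}))}{\sqrt N}\Big\}.
\]
The right side does not depend on the noise model, and it tends to zero by dominated convergence.
\end{proof}

In the Darcy model, $-\nabla\cdot(e^x\nabla p)=f$ on a bounded domain $\Omega$, with $p\in H^1_0(\Omega)$ and $f\in H^{-1}(\Omega)$. The map $x\mapsto p$ is analytic from $C(\overline\Omega)$ to $H_0^1(\Omega)$, being composed of the exponential, bounded linear maps and the inversion of a coercive operator. So Theorem \ref{thm:analytic} applies to any centred Gaussian prior on $C(\overline\Omega)$ and any finite set of bounded linear observations of $p$. We do not obtain a rate for this model.

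\appendix

\section{Technical Results}

We use the following standard inequalities. The first two are those of Nelson (see \cite{bogachev}) and Borell \cite{borell}, and hold for $d\le\infty$. The other two, those of Gross and for the Gaussian divergence \cite{bogachev,nualart}, are needed only for $d<\infty$.
\begin{itemize}
\item[(F1)] $\|P_{\sqrt r}f\|_{L^2(\mu)}\le\|f\|_{L^{1+r}(\mu)}$ for $0\le r\le1$.
\item[(F2)] If $\xi\sim\mu$ and $\xi'\sim P_r(\xi,\cdot)$ with $0\le r\le\frac12$, then $\bbE[\varphi(\xi)^2\psi(\xi')^2]\ge\mu(\varphi)^2\mu(\psi)^2$ for bounded $\varphi,\psi\ge0$.
\item[(F3)] $\KL(f\mu|\mu)\le\frac12\mu(|\nabla f|^2/f)$ for positive $C^1$ densities $f$.
\item[(F4)] $\int(u\cdot X-\dv X)^2d\mu\le\int(|X|^2+|\nabla X|^2)\,d\mu$ for $C^1$ vector fields $X$.
\end{itemize}
For a probability vector $(p_j)_{j\ge1}$, comparison with $(2^{-j})$ gives
\begin{equation}\label{eq:ent}
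\sum p_j\lg(1/p_j)\le\sum jp_j .
\end{equation}

For a finite measure $\nu$ and $0\le\rho<1$, put
\begin{equation}\label{eq:dual}
g_\nu(\rho)=\sup_\varphi\frac{\nu(P_{\sqrt\rho}\varphi)^2}{\mu(\varphi^2)},
\end{equation}
over nonzero bounded continuous $\varphi\ge0$ that depend on finitely many coordinates. This is the squared $L^2(\mu)$ norm of the density of $\nu P_{\sqrt\rho}$, or $\infty$ if there is no density. It is weakly lower semicontinuous in $\nu$, and $g_\eta(\rho_\ell)=\mu(f_\ell^2)$.

Let $H_\alpha$ be the orthonormal Hermite polynomials, so that $P_rH_\alpha=r^{|\alpha|}H_\alpha$. If the coordinates have all exponential moments under $\nu$, as they do when $\kappa(\nu)<\infty$, then
\begin{equation}\label{eq:herm}
g_\nu(\rho)=\sum_{j\ge0}c_j\rho^j,\qquad c_j=\sum_{|\alpha|=j}\nu(H_\alpha)^2 .
\end{equation}
If the left side is finite, this is Parseval's identity. If the right side is finite, the Hermite series defines an $L^2$ function with the same moments as $\nu P_{\sqrt\rho}$, and the exponential moments identify it as the density.

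\begin{lemma}\label{lem:dec}
\begin{enumerate}
\item[(i)] If $\eta=\sum p_j\eta_j$ is a countable mixture, then $D(\eta)\le5+\sum p_j\kappa(\eta_j)$.
\item[(ii)] If $D(\eta)<\infty$, there is such a mixture with $\sum p_j(1+\kappa(\eta_j))\le6D(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the supremum inside the expectation in \eqref{eq:D}.

(i) We may assume that all $\kappa_j=\kappa(\eta_j)$ are finite, so the densities $f_\ell$ of $\eta$ exist. If $u\sim\eta_j$ and $x>0$, the Cauchy--Schwarz and Markov inequalities give
\[
\bbP\big(f_\ell(u^{(\ell)})>2^{(\kappa_j+x)\ell}\big)
\le2^{\kappa_j\ell/2}\,\mu\big(f_\ell>2^{(\kappa_j+x)\ell}\big)^{1/2}\le2^{-x\ell/2}.
\]
Summing over $\ell$, we get $\bbP(Y>\kappa_j+x)\le\min\{1,(2^{x/2}-1)^{-1}\}$. The integral of this over $x>0$ is $4$. Now average over $j$.

(ii) Let $J(u)=1+\lfloor2\,\bbE[Y|u]\rfloor$. Then $\bbE J\le2D(\eta)-1$ and $\bbP(Y\le J\,|\,u)\ge1/2$. Let $p_j=\eta(J=j)$ and $\eta_j=\eta(\,\cdot\,|J=j)$. Fix $j$ and $\ell$, put $r=(\rho_\ell/\rho_{\ell+1})^{1/2}$, and draw $u'\sim P_r(u^{(\ell+1)},\cdot)$. Then $u'=\sqrt{\rho_\ell}\,u+2^{-\ell}\xi'$, where $\xi'\sim\mu$ has correlation $r/2\le1/2$ with $\xi_{\ell+1}$.

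Let $A$ be the event $f_{\ell+1}(u^{(\ell+1)})\le2^{j(\ell+1)}$, and let $\varphi\ge0$ be bounded. Since $\mu$ is invariant under $P_r$,
\[
\bbE[\mathbf 1_A\varphi(u')^2]\le2^{j(\ell+1)}\mu(\varphi^2).
\]
If $J(u)=j$, then $\bbP(A|u)\ge1/2$, and (F2) gives
\[
\bbE[\mathbf 1_A\varphi(u')^2\,|\,u]\ge\tfrac14\big(P_{\sqrt{\rho_\ell}}\varphi(u)\big)^2 .
\]
Integrate over $\{J=j\}$, and use Jensen's inequality and \eqref{eq:dual}. This yields $g_{\eta_j}(\rho_\ell)\le4\cdot2^{j(\ell+1)}/p_j$. Hence $\kappa(\eta_j)\le2+2j+\lg(1/p_j)$. By \eqref{eq:ent}, $\sum p_j(1+\kappa(\eta_j))\le3+3\,\bbE J\le6D(\eta)$.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $W\sim\mu^n$, let $a$ be any random unit vector on the same probability space, and let $A$ be an event of probability $p>0$. The law $\nu$ of $Wa$ given $A$ satisfies
\[
g_\nu(\rho)\le p^{-1}(1-\rho)^{-n},\qquad\kappa(\nu)\le2n+\lg(1/p).
\]
\end{lemma}

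\begin{proof}
Let $\varphi$ be a finite combination of the $H_\alpha$ with $|\alpha|=j$, normalized so that $\mu(\varphi^2)=1$. For a deterministic unit vector $x\in\bbR^n$ and finitely supported $t$,
\[
e^{t\cdot Wx-|t|^2/2}=\prod_{i=1}^ne^{(x_it)\cdot w_i-|x_it|^2/2}.
\]
Comparing terms of degree $j$ in $t$ shows that $\varphi(Wx)$ agrees on the sphere with a homogeneous polynomial of degree $j$ in $x$. Write that polynomial as
\[
\Psi(x)=\sum_{|\beta|=j}\sqrt{j!/\beta!}\;x^\beta\psi_\beta(W).
\]
We have $\bbE\Psi(x)\Psi(x')=(x\cdot x')^j$ for unit vectors, and hence for all $x,x'$ by homogeneity. Comparing coefficients gives $\bbE\psi_\beta^2=1$. By Cauchy--Schwarz and the multinomial theorem,
\[
\bbE\sup_{|x|=1}\varphi(Wx)^2\le\sum_{|\beta|=j}\bbE\psi_\beta^2=\binom{n+j-1}{j}.
\]
So $\nu(\varphi)^2\le\nu(\varphi^2)\le p^{-1}\binom{n+j-1}j$, and the supremum over $\varphi$ gives the same bound for $c_j$. Each coordinate of $Wa$ is bounded by the norm of a row of $W$, so \eqref{eq:herm} applies. Summing the binomial series proves the lemma.
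\end{proof}

\begin{lemma}\label{lem:second}
Let $1+\kappa(\nu)\le k<\infty$. If $N\ge10k$, then $\KL(\nu^{[N]}|\mu^N)\le96k^2/N$. For every $N$, $\TV(\nu^{[N]},\mu^N)\le7k/\sqrt N$.
\end{lemma}

\begin{proof}
Write $g=g_\nu$ and $\kappa=\kappa(\nu)$. If $\rho_{\ell-1}\le\rho\le\rho_\ell$ with $\ell\ge2$, then $g(\rho)\le2^{\kappa\ell}\le(1-\rho)^{-\kappa}$. If $\rho=3r/4$ with $0\le r\le1$, then (F1) and Jensen's inequality give
\[
g(\rho)\le\mu(f_1^{1+r})^{2/(1+r)}\le\mu(f_1^2)^{2r}\le2^{8\kappa\rho/3}\le e^{2\kappa\rho},
\]
where $f_1$ refers to $\nu$. Hence $g(\rho)\le(1-\rho)^{-b}$ on $[0,1)$, with $b=2k-1$.

Let $g_*(\rho)$ be the sum of the terms in \eqref{eq:herm} with even $j\ge2$. If $|\rho|\le1/(2k)$, then $g_*(\rho)\le(2k\rho)^2g(1/(2k))\le4ek^2\rho^2$. Otherwise we use $g_*(\rho)\le g(|\rho|)$. In both cases
\[
g_*(\rho)\le4ek^2\rho^2(1-|\rho|)^{-b}\le4ek^2\rho^2e^{b|\rho|}(1-\rho^2)^{-b}.
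\]
Now let $\rho=a\cdot a'$ for independent uniform $a,a'\in S^{N-1}$. Its density is at most $\sqrt{N/2\pi}\,(1-\rho^2)^{(N-3)/2}$. For $N\ge10k$ we have $(N-3)/2-b\ge N/4$. Since $b|\rho|\le N\rho^2/8+2b^2/N$,
\[
\bbE g_*(\rho)\le4ek^2e^{8k^2/N}\sqrt{\frac N{2\pi}}\int_\bbR\rho^2e^{-N\rho^2/8}d\rho
=\frac{32ek^2}Ne^{8k^2/N}\le e^{96k^2/N}-1 .
\]

For $r<1$, the measure $\nu P_r$ has a density $f\in L^2(\mu)$, and its ensemble law has density $F=\int f(Wa)\,da$. Under $\mu^N$, the vectors $Wa$ and $Wa'$ have correlation $a\cdot a'$. Odd moments of $\rho$ vanish, so
\[
\mu^N(F^2)=\sum_jc_jr^{2j}\,\bbE\rho^j\le1+\bbE g_*(\rho)\le e^{96k^2/N}.
\]
As $r\uparrow1$, $(\nu P_r)^{[N]}\to\nu^{[N]}$ weakly. By lower semicontinuity, $\nu^{[N]}$ has a density obeying the same bound. Jensen's inequality then bounds the divergence, and Pinsker's inequality bounds the total variation. If $N<10k$, then $7k/\sqrt N>1$.
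\end{proof}

Lemma \ref{lem:second} needs $N$ of order $k^2$ to make the ensemble law close to $\mu^N$. But $N$ of order $k$ already reduces the divergence to a small fraction of $k$. The next proof uses this to generate the ensemble recursively.

\begin{lemma}\label{lem:rec}
Every $\nu$ with $\kappa(\nu)<\infty$ has a representation with $\bbE n\le2^{25}(1+\kappa(\nu))$. Moreover, for every $\nu$ and $N$,
\[
S(\nu)\lesssim N+\KL(\nu^{[N]}|\mu^N).
\]
\end{lemma}

\begin{proof}
All spaces are standard Borel, so the conditional laws and densities below can be chosen jointly measurable in their parameters. Prior draws are read in order from one independent sequence.

\emph{One round.} Suppose that $H=\KL(\nu^{[N]}|\mu^N)<\infty$. We generate $V=(v_1,\dots,v_N)\sim\nu^{[N]}$ column by column. Given $v_1,\dots,v_{i-1}$, let $f$ be the conditional $\mu$-density of $v_i$. Put
\[
A_0=\{f\le2^{13}\},\qquad A_j=\{2^{j-1}<f\le2^j\}\ \ (j>13),\qquad m_j=\mu(f\mathbf 1_{A_j}).
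\]
Choose $j$ with probability $m_j$, and then draw $v_i$ from $\nu_j=m_j^{-1}f\mathbf 1_{A_j}\mu$. If $j=0$, do this by rejection sampling from fresh prior draws, which takes $2^{13}/m_0$ draws on average. If $j>13$, issue a \emph{call} for a sample of $\nu_j$, and give the call the \emph{weight}
\[
k_j=1+j+\lg(1/m_j)\ge1+\kappa(\nu_j),
\]
the inequality being \eqref{eq:dom}. Finally, draw $a$ from its conditional law given the ensemble in \eqref{eq:plant}, and return $Va$.

Suppose that the calls are answered exactly. Then $Va\sim\nu$, and the round itself reads at most $2^{13}N$ draws on average. To bound the weight of its calls, note that $m\lg(1/m)\le mj+2^{-j}$ for all $m\in[0,1]$. Also, $f\ln f-f+1$ is nonnegative, and is at least $jf/2$ on $A_j$ for $j>13$. Hence
\[
\sum_{j>13}m_jk_j\le2^{-13}+\sum_{j>13}m_j(1+2j)\le2^{-13}+5\,\KL(f\mu|\mu).
\]
By the chain rule for relative entropy, the expected total weight of the calls is at most
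\begin{equation}\label{eq:children}
2^{-13}N+5H .
\end{equation}

\emph{Recursion.} Answer each call of weight $k$ by a round with $N=\lceil1920k\rceil$. Lemma \ref{lem:second} gives $H\le k/20$, so \eqref{eq:children} is at most $k/2$. The round reads at most $2^{24}k$ draws on average.

Start from a call of weight $k$. Consider first the procedure in which the calls at depth $t$ are answered by an exact oracle. By induction upwards from depth $t$, all its calls are answered exactly. So the expected total weight at depth $s\le t$ is at most $2^{-s}k$, and the expected number of prior draws is at most $2^{25}k$. Weights are at least one, so the oracle is used with probability at most $2^{-t}k$. When it is not used, this procedure coincides with the full recursion. Letting $t\to\infty$, the recursion terminates almost surely and has the correct output law. By Fatou's lemma it reads at most $2^{25}k$ draws on average.

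The columns in any round are built from disjoint sets of prior draws, and $|a|=1$. By induction the output is a unit-norm combination of the draws read, with zero coefficients on the rejected ones. Taking $k=1+\kappa(\nu)$ proves the first claim. For the second, run one round with the given $N$, answer its calls by the recursion, and use \eqref{eq:children}.
\end{proof}

\begin{lemma}\label{lem:info}
Assume (A1). Let $n=2q+8$, $N=n+1$ and $(W,a)\sim\mu^N\otimes da$. Then $I(\cG(Wa);W)\lesssim q+\cE$.
\end{lemma}

\begin{proof}
Put $u=Wa$, $Q=Q(u)$ and $h=\sum_k|\partial_kQ(u)|^2$. With $^+$ denoting the pseudoinverse, define
\[
B=QW(I-aa^\top),\qquad V=(B^+)^\top,\qquad\Gamma=VV^\top .
\]
Given $(u,a)$, $B$ is a standard Gaussian map from $a^\perp$ to $\ran Q$. So $B$ has rank $q$ almost surely, $VB^\top=BV^\top=Q$, $Va=0$, and the spectrum of $\Gamma$ is independent of $u$. For a $q\times n$ Gaussian matrix with $n-q\ge4$, \cite[Proposition 10.4]{hmt} gives
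\[
\bbP\Big(\|B^+\|\ge\frac{e\sqrt n\,t}{n-q+1}\Big)\le t^{-(n-q+1)},\qquad t\ge1 .
\]
Here $n-q+1\ge\max\{10,n/2\}$, so
\begin{equation}\label{eq:wishart}
\bbE\|\Gamma\|^4\lesssim n^{-4}.
\end{equation}
For fixed $W$, the rows of $V$ are tangent vector fields on the sphere. Let $\dv V\in\bbR^d$ be the vector of their divergences, and put $\Theta=V+(\dv V)a^\top$.

\emph{Step 1: a formula for $\dv V$.} Choose an orthonormal basis $e_1,\dots,e_n$ of $a^\perp$, as a function of $(a,B)$, whose first $q$ vectors span the row space of $B$. Write $We_s=b_s+z_s$ with $b_s=Be_s$ and $z_s\in\ker Q$, and put $v_s=Ve_s$. Then $b_s=v_s=0$ for $s>q$. Given $(u,a,B)$, the $z_s$ are independent standard Gaussian vectors in $\ker Q$.

Let $Q'[x]$ be the derivative of $Q$ in the direction $x$. It is symmetric, and differentiating $Q^2=Q$ shows that it maps $\ran Q$ into $\ker Q$ and $\ker Q$ into $\ran Q$. When $a$ moves in the direction $e_s$,
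\[
\dot B=Q'[b_s+z_s]\,W(I-aa^\top)-b_sa^\top-Qu\,e_s^\top .
\]
The derivative of the pseudoinverse at constant rank \cite{gp} gives
\[
\dot V=-V\dot B^\top V+(I-Q)\dot BV^\top V+\Gamma\dot B(I-B^+B).
\]
Apply this to $e_s$ and sum over $s$. With $T=\sum_{s\le q}Q'[b_s+z_s]v_s\in\ker Q$, the three terms contribute
\[
\Gamma u-\sum_{t\le q}(z_t\cdot T)v_t,\qquad T,\qquad\Gamma\sum_{s>q}\big(Q'[z_s]z_s-u\big).
\]
Therefore
\begin{equation}\label{eq:divV}
\dv V=T-\sum_{t\le q}(z_t\cdot T)v_t+\Gamma\sum_{s>q}Q'[z_s]z_s-(n-q-1)\Gamma u .
\end{equation}

\emph{Step 2: $\bbE|\Theta|^2\lesssim q+\cE$.} Let $\tau\in\ker Q$ and $\theta\in\ran Q$ be the sums of $Q'[x]x$ over orthonormal bases of $\ran Q$ and of $\ker Q$, respectively. Then $\tau+\theta$ is the row-wise divergence of $Q$. Applying (F4) to each row of $Q$,
\begin{equation}\label{eq:deltaQ}
\bbE\big(|\tau|^2+|\theta-Qu|^2\big)\le q+\cE .
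\end{equation}
Since $\sum b_sv_s^\top=Q$, we have $T=\tau+T'$ with $T'=\sum_{s\le q}Q'[z_s]v_s$. Condition on $(u,a,B)$. The mean of $\sum_t(z_t\cdot T')v_t$ is $\Gamma\theta$, and that of $Q'[z_s]z_s$ is $\theta$. So the conditional mean of \eqref{eq:divV} is
\[
\tau+(n-q-1)\Gamma(\theta-Qu).
\]
The random terms in \eqref{eq:divV} are, up to sign,
\[
T',\qquad\sum_{t\le q}(z_t\cdot\tau)v_t,\qquad\sum_{t\le q}(z_t\cdot T')v_t,\qquad\Gamma\sum_{s>q}Q'[z_s]z_s .
\]
A Gaussian quadratic form has variance at most twice the sum of its squared coefficients. So the conditional variances of these four terms, summed over coordinates, are at most
\[
\|\Gamma\|h,\qquad|\tau|^2\tr\Gamma,\qquad2\|\Gamma\|h\tr\Gamma,\qquad2n\|\Gamma\|^2h .
\]
Also $|V|^2=\tr\Gamma\le n\|\Gamma\|$. The quantities $h$, $\tau$ and $\theta-Qu$ are functions of $u$, so they are independent of $\|\Gamma\|$. Hence \eqref{eq:wishart} and \eqref{eq:deltaQ} give $\bbE|\Theta|^2\lesssim q+\cE$.

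\emph{Step 3: integration by parts.} Let $y=\cG(u)+N(0,\sigma^2I)$ with $\sigma>0$, and let $\cL_y(u)$ be its conditional density. Given $W$, its density is $\varpi_y(W)=\int\cL_y(Wa)\,da$. Since $\nabla\cL_y\in\ran Q$, the spherical gradient of $a\mapsto\cL_y(Wa)$ is $\nabla_a\cL_y=B^\top\nabla\cL_y$. Hence $\nabla\cL_y=V\nabla_a\cL_y$. Integration by parts on the sphere gives, for almost every $W$ and all $y$,
\begin{equation}\label{eq:ibp}
\nabla_W\varpi_y=\int\nabla\cL_y(Wa)\,a^\top da=-\int\cL_y(Wa)\,\Theta\,da .
\end{equation}

To justify this near the points where $B$ loses rank, replace $V$ by $\chi(|V|^2/M)V$. Here $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Extended by zero, this field is $C^1$ on the whole sphere. Differentiating the cutoff adds a term of size $\lesssim M^{-1}|V|^4|\nabla_aB|$. Up to a factor depending on $N$, $|\nabla_aB|$ is at most $(1+\sqrt h)(1+|W|^2)$. So $|V|^4|\nabla_aB|$ is integrable, by \eqref{eq:wishart}, the independence of $|V|$ and $h$, and Cauchy--Schwarz. Letting $M\to\infty$ and using Step 2 proves \eqref{eq:ibp}.

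By \eqref{eq:ibp} and Cauchy--Schwarz, $|\nabla_W\varpi_y|^2/\varpi_y\le\int\cL_y(Wa)|\Theta|^2da$. Apply (F3) on $E^N$ to the law of $W$ given $y$, and integrate over $y$. This gives
\[
I(y;W)\le\tfrac12\,\bbE|\Theta|^2\lesssim q+\cE .
\]
Finally let $\sigma\downarrow0$, and use the weak lower semicontinuity of mutual information.
\end{proof}

\end{document}
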